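# Facial reduction for convex functions of several variables: dense exposed rays and missing multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis showed that, in a Banach lattice, a wide class of convex programs with finitely many linear constraints acquire Lagrange multipliers on restriction to a closed face of the positive cone. A principal application is to convex functions of one variable. We show that the theory does not extend to convex functions in $W^{2,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is bounded, open and convex, $d\ge2$ and $1\le p<\infty$. Modulo affine functions, the exposed rays of this cone are dense in norm. Indeed, a function that is $C^2$ up to the boundary with positive definite Hessian can be changed on a set of arbitrarily small measure so that it becomes the only convex solution of two linear equations, while its Hessian stays bounded and positive definite almost everywhere. We also construct a Boltzmann–Shannon entropy problem on a rectangle, with $p=1$ and two constraints, that has an optimal solution but no multiplier on any closed face containing the feasible region.

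*AMS Subject Classification:* Primary 49K27, 90C48; secondary 52A41, 46E35

*Keywords:* Partially finite convex program; Facial reduction; Exposed ray; Quasi relative interior; Convex interpolation; Maximum entropy

## 1. Introduction

Let $X$ be a Banach space ordered by a closed convex cone $X_+$. Let $f$ be a closed convex function with $\operatorname{dom}f\subset X_+$, and let $A:X\to\mathbb R^n$ be a continuous linear map. We study the problem

$$
\text{(P)}\qquad \inf\{f(u)\mid Au=b\},
$$

with feasible region $D=\{u\in\operatorname{dom}f\mid Au=b\}$. An optimal solution $u_0$ need not have a Lagrange multiplier. Facial reduction [4] looks for a convex set $E\supset D$ such that, for some $\lambda\in\mathbb R^n$,

$$
(\mathrm B_E)\qquad u_0\text{ minimizes } f(u)+\lambda^{\mathrm T}Au\text{ over }u\in E .
$$

The qualification $b\in\operatorname{ri}A(E\cap\operatorname{dom}f)$, denoted $(\mathrm{CQ}_E)$, guarantees such a $\lambda$.

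Lewis [10] showed how to find $E$ from the order structure of $X$. Call a set *saturated* if it contains the order interval between any two of its comparable points. His Theorem 3.9 assumes that $X$ is a separable, order complete Banach lattice, that $\operatorname{dom}f$ is saturated, dense in $X_+$ and contains $0$, and that $D\ne\emptyset$. It concludes that the smallest closed face $E=\mathrm{CF}(X_+,D)$ containing $D$ satisfies $(\mathrm{CQ}_E)$. His Theorem 2.10 says that in a normed lattice, when $\operatorname{qri}D\neq\emptyset$, this face is also the largest convex subset of $X_+$ whose quasi relative interior meets $D$. In $L_p$ the reduction simply discards the largest set on which all feasible functions vanish. This recovers a theorem of Micchelli, Smith, Swetits and Ward [11]; see [6] for later work on integral functionals.

The concrete example in [10] is convex interpolation on an interval, where the variable in $L_p$ is the second derivative of the interpolant. We ask whether the theory survives when the interval is replaced by a bounded open convex set $\Omega\subset\mathbb R^d$. The cone then consists of the functions with positive semidefinite Hessian in $L_p$. One might hope to reduce it by discarding, at almost every point, the directions in which all feasible Hessians vanish.

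For $d\ge2$ and $1\le p<\infty$ this fails by the widest possible margin. Theorem 3.2 and Corollary 3.3 give a norm-dense set of convex functions, with Hessians positive definite almost everywhere, each of which spans an exposed ray. For the corresponding problems pointwise reduction discards nothing, and yet the smallest closed face is one-dimensional. It follows that Lewis's Theorem 2.10 fails for a residual set of singletons $D$ (Corollary 3.4). It also follows that, for an exponential integrand, there may be no multiplier on any face containing $D$, closed or not (Theorem 4.1). A separate construction, with $d=2$ and $p=1$, shows that his Theorem 3.9 fails for the Boltzmann–Shannon entropy itself (Theorem 4.4). Both examples use two constraints, which is the least possible number.

The closest earlier results are those of Johansen [9] for $d=2$ and Bronshtein [5] for $d\geq 2$: extreme convex functions are dense for uniform convergence on compact sets. Their functions are polyhedral, so they do not belong to $W^{2,1}$. Category arguments give differentiable indecomposable objects (see [13, Section 3.2] for convex bodies). Partially finite programming, however, calls for faces cut out by finitely many continuous functionals, and we shall see that the exposed rays form a meagre subset of our cone. We therefore construct them directly.

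We borrow one idea from the polyhedral theory, namely that triangles propagate a homothety ratio (Shephard [14]). Approximation of convex functions off a set of small measure is studied in [2], where the aim is to improve regularity. Abstract examples of the facial pathologies that we meet are known. See [8] and [10, Section 2] for extreme points in the quasi relative interior, [1] for a face whose closure is not a face, and [7] for a recent comparison of notions of interior.

## 2. Faces

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex, $d\ge2$, and $1\le p<\infty$. Let $X$ be $W^{2,p}(\Omega)$ modulo affine functions. It is a Banach space under $\|u\|=\|\nabla^2u\|_p$, where matrices carry the Frobenius norm. Let $X_+$ be the cone of convex functions in $X$. (For $d=1$, the map $u\mapsto u''$ would identify $X$ with the lattice $L_p$.) We write $\preceq$ for the semidefinite order, and $q(s)=|s|^2/2$.

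Dilating about a point of $\Omega$, mollifying, and adding a small multiple of $q$ shows that

$$
\{u\in C^2(\operatorname{cl}\Omega)\mid \nabla^2u\succ0\}\quad\text{is dense in }X_+. \tag{2.1}
$$

A nonempty face of $X_+$ is a convex subcone $E$ such that $u,w\in X_+$ and $u+w\in E$ imply $u,w\in E$. It is *exposed* if $E=X_+\cap\ker\psi$ for some $\psi\in X^*$ that is nonnegative on $X_+$. A point of a convex set lies in its *quasi relative interior* if the normal cone there is a subspace [3].

By a *disc* we mean a closed $(d-1)$-dimensional ball of positive radius. Each disc in $\Omega$ determines an exposed face.

**Proposition 2.1.** *For any sequence of discs $\Gamma_i\subset\Omega$, the functions in $X_+$ that are affine on every $\Gamma_i$ form an exposed face.*

**Proof.** For a disc $\Gamma$ with centre $s$, let $\psi_\Gamma(w)$ be the mean, over $e\in\Gamma-s$, of

$$
\tfrac34w(s+e)+\tfrac14w(s-e)-w(s+\tfrac12e).
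$$

By the trace theorem, $\psi_\Gamma\in X^*$. For convex $w$ the integrand is continuous and nonnegative, so $\psi_\Gamma(w)=0$ exactly when $w$ is affine on each diameter. In that case subtract from $w$ a supporting affine function at $s$. The difference is nonnegative, zero at $s$ and affine on diameters, so it vanishes on $\Gamma$.

The required functional is $\sum_i\alpha_i\psi_{\Gamma_i}$, with weights $\alpha_i>0$ small enough for convergence in $X^*$. □

A closely spaced row of parallel discs constrains the gradients of all functions in this face.

**Lemma 2.2.** *Let $\Pi$ be the orthogonal projection onto a hyperplane $L$ through $0$. Suppose a convex function $w$ on $\Omega$ is affine on each of the discs $s_i+\{e\in L\mid |e|\le\rho\}\subset\Omega$, for $i=0,\dots,m$. Let $\xi_i\in\partial w(s_i)$ and $\sigma_i=s_{i+1}-s_i$. Then*

$$
\rho\,|\Pi(\xi_m-\xi_0)|\le T\max_i|\xi_i|,\qquad\text{where}\quad
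T=|\sigma_0|+|\sigma_{m-1}|+\sum_{i=1}^{m-1}|\sigma_i-\sigma_{i-1}|. \tag{2.2}
$$

**Proof.** For $e\in L$ with $|e|\le\rho$,

$$
w(s_{i+1})+\xi_{i+1}\cdot e=w(s_{i+1}+e)\ge w(s_i)+\xi_i\cdot(\sigma_i+e).
$$

Since $w(s_{i+1})-w(s_i)\le\xi_{i+1}\cdot\sigma_i$, this gives $(\xi_i-\xi_{i+1})\cdot e\le(\xi_{i+1}-\xi_i)\cdot\sigma_i$. Summation by parts yields

$$
(\xi_0-\xi_m)\cdot e\le \xi_m\cdot\sigma_{m-1}-\xi_0\cdot\sigma_0-\sum_{i=1}^{m-1}\xi_i\cdot(\sigma_i-\sigma_{i-1}).
$$

Now maximize over $e$. □

If $s_i=\gamma(i/m)$ for a fixed $C^1$ curve $\gamma:[0,1]\to\Omega$, then $T\to0$ as $m\to\infty$, by uniform continuity of $\gamma'$. We may therefore choose the radius $\rho$ first, as small as we please, and still make $T/\rho$ small.

**Lemma 2.3.** *Let $Z$ be dense in a connected open set $U\subset\mathbb R^d$, and let $F:Z\to\mathbb R^d$. Suppose $F(y)-F(y')$ is a multiple of $y-y'$ whenever $y,y'\in Z$ and $[y,y']\subset U$. Then $F(y)=\theta y+c$ for some $\theta\in\mathbb R$ and $c\in\mathbb R^d$.*

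**Proof.** By connectedness we may assume that $U$ is a ball. For $y\ne y'$ write $F(y)-F(y')=\theta(y,y')(y-y')$. Summing around a nondegenerate triangle shows that its three ratios agree. Given $y_1\ne y_2$ and $y_3\ne y_4$, choose $y\in Z$ on no line through two distinct points among these four. Then $\theta(y_1,y_2)=\theta(y_1,y)=\theta(y_3,y)=\theta(y_3,y_4)$. □

## 3. Exposed rays

Fix $u\in C^2(\Omega)$ with $\nabla^2u\succ0$ everywhere. We shall insert rows of discs by perturbing the conjugate

$$
H_0(y)=\sup_{s\in\Omega}\{s\cdot y-u(s)\},
$$

which is finite on $\mathbb R^d$. The gradient $\nabla u$ is a $C^1$ diffeomorphism from $\Omega$ onto a connected open set $U$, and its inverse is $\nabla H_0$.

**Lemma 3.1.** *Suppose $H$ is convex on $\mathbb R^d$ and strictly convex on each segment in $U$, and that $H-H_0$ is bounded. Then $H^*$ is finite on $\Omega$ and $\partial H(U)\subset\Omega$. If also $H=H_0$ outside a compact subset of $U$, then $H^*$ is $C^1$ on $\Omega$ and $\nabla H^*(\Omega)=U$.*

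**Proof.** The conjugates $H^*$ and $H_0^*$ have the same domain, whose interior is $\Omega$. If $y\in U$ and $s\in\partial H(y)$, then $y$ is the unique minimizer of $H-\langle s,\cdot\rangle$. Hence $s\in\operatorname{int}\operatorname{dom}H^*$ by [12, Theorem 27.1].

Under the additional hypothesis, let $s\in\Omega$ and $y\in\partial H^*(s)$. If $y\notin U$, then $H=H_0$ near $y$. Thus $s\in\partial H_0(y)$ and $y=\nabla u(s)\in U$, a contradiction. So the convex set $\partial H^*(s)$ lies in $U$. Since $H$ is affine on this set, it is a singleton. □

**Theorem 3.2.** *Let $u\in C^2(\Omega)$ have positive definite Hessian everywhere. Let $\mu$ be a measure on $\Omega$ with locally integrable density, and let $\varepsilon>0$. Then there are a convex function $v$ on $\Omega$ with locally Lipschitz gradient, and a sequence of discs in $\Omega$, such that:*

(i) *$\mu\{v\ne u\}<\varepsilon$;*

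(ii) *$0\prec\nabla^2v\preceq\nabla^2u+\varepsilon I$ almost everywhere;*

(iii) *a convex function $w:\Omega\to\mathbb R$ is affine on all the discs if and only if $w-\theta v$ is affine on $\Omega$ for some $\theta\ge0$.*

**Proof.** We may assume that $\mu$ is at least Lebesgue measure. Fix a dense sequence in the open set of pairs $(a,a')$ with $a\ne a'$ and $[a,a']\subset U$.

*Step 1: the induction.* We construct finite sets $\emptyset=Y_0\subset Y_1\subset\cdots\subset U$ and convex functions $H_k$ on $\mathbb R^d$ with the following properties. Each $H_k$ equals $H_0$ outside a compact subset of $U$. For $y\in Y_k$, the set $\partial H_k(y)$ is a disc. On $U\setminus Y_k$, the function $H_k$ is $C^2$ and

$$
\nabla^2H_k\succ\tfrac12\nabla^2H_0,\qquad
(\nabla^2H_k)^{-1}\prec(\nabla^2u)\circ\nabla H_k+\varepsilon I. \tag{3.1}
$$

These properties hold for $k=0$.

Suppose $H_{k-1}$ is given. Move the $k$th pair of our sequence by less than $1/k$ to obtain a nondegenerate segment $[a_k,a_k']\subset U\setminus Y_{k-1}$. Its image under $\nabla H_{k-1}$ is a $C^1$ curve, which is null because $d\ge2$. We can therefore choose a smooth $\chi_k:\mathbb R^d\to[0,1]$, equal to $1$ near the segment and compactly supported in $U\setminus Y_{k-1}$, such that

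$$
N_k=\nabla H_{k-1}(\operatorname{supp}\chi_k)\quad\text{satisfies}\quad\mu(N_k)<2^{-k}\varepsilon. \tag{3.2}
$$

Let $\tau$ be the unit direction of the segment, and $\Pi_k$ the orthogonal projection onto $\tau^\perp$. For an integer $m$ to be chosen, put $y_i=a_k+(i/m)(a_k'-a_k)$, and define

$$
\eta(y)=c_m\prod_{i=0}^m\bigl(\tau\cdot(y-y_i)\bigr)^2,\qquad
r(y)=\bigl|\Pi_k(y-a_k)+\eta(y)\tau\bigr| .
$$

Here $c_m>0$ is so small that $\eta$, $|\nabla\eta|$ and $|\nabla^2\eta|$ are at most $1$ on $\operatorname{supp}\chi_k$.

The function $r$ is smooth except at its zeros $y_0,\dots,y_m$. Elsewhere on $\operatorname{supp}\chi_k$, the chain rule and the convexity of the Euclidean norm give $|\nabla r|\le1$ and $\nabla^2r\succeq-I$. Hence there is a constant $C$, *independent of $m$*, such that away from the points $y_i$,

$$
0\le\chi_kr\le C,\qquad|\nabla(\chi_kr)|\le C,\qquad\nabla^2(\chi_kr)\succeq-CI .
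$$

Set

$$
H_k=H_{k-1}+\rho\chi_kr,\qquad Y_k=Y_{k-1}\cup\{y_0,\dots,y_m\}.
$$

The strict inequalities (3.1) for $H_{k-1}$ hold uniformly on the compact set $\operatorname{supp}\chi_k$. So we can fix $\rho>0$, with $C\rho\le2^{-k}$, such that (3.1) holds for $H_k$ whatever the value of $m$.

The continuous function $H_k$ is then locally convex off a finite set. It is convex on each line missing that set, and hence on every line by continuity. Near $y_i$ we have $r(y)=|\Pi_k(y-y_i)|+O(|y-y_i|^2)$, so

$$
\partial H_k(y_i)=s_i+\{e\in\tau^\perp\mid|e|\le\rho\},\qquad s_i=\nabla H_{k-1}(y_i). \tag{3.3}
$$

These discs lie in $\Omega$ by Lemma 3.1, and the earlier discs are unchanged. Finally, using the remark after Lemma 2.2, choose $m$ so large that the centres $s_i$ satisfy

$$
T\le\rho/k. \tag{3.4}
$$

*Step 2: the limit.* The functions $H_k$ increase to a convex function $H$. Both the supremum norm and the Lipschitz constant of $H-H_k$ are at most $2^{-k}$. By (3.1), each $H_k-\frac12H_0$ is locally convex on $U$, and so is $H-\frac12H_0$. Lemma 3.1 therefore gives $\partial H(U)\subset\Omega$.

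Let $v_k$ and $v$ be the restrictions of $H_k^*$ and $H^*$ to $\Omega$. Then $v_0=u$, and $v_k\to v$ uniformly. By Lemma 3.1 and (3.1), $v_k$ is $C^1$, and off finitely many discs it is $C^2$ with

$$
0\prec\nabla^2v_k\prec\nabla^2u+\varepsilon I.
$$

Restricting to lines transverse to these discs shows that $u+\varepsilon q-v_k$ is convex. Thus $v$ and $u+\varepsilon q-v$ are both convex. Consequently $\nabla v$ is locally Lipschitz, and the upper bound in (ii) holds.

If $s\notin N_k$, then $y=\nabla v_{k-1}(s)$ lies outside $\operatorname{supp}\chi_k$, so $H_k=H_{k-1}$ near $y$. It follows that

$$
v_k(s)=v_{k-1}(s),\qquad\nabla v_k(s)=\nabla v_{k-1}(s)\qquad(s\notin N_k). \tag{3.5}
$$

Hence $v=v_k$ outside $\bigcup_{j>k}N_j$, a set of $\mu$-measure less than $2^{-k}\varepsilon$. Taking $k=0$ proves (i). Two functions with locally Lipschitz gradients have equal Hessians almost everywhere on the set where they agree. Letting $k\to\infty$ therefore completes the proof of (ii).

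By (3.2), almost every $s$ lies on no disc and in only finitely many $N_k$. For such $s$, (3.5) provides $y\in U$ with $\nabla H_k(y)=s$ for all large $k$. Since the Lipschitz constant of $H-H_k$ tends to zero, $H$ is differentiable at $y$ with gradient $s$. Thus

$$
\nabla v(s)\in U\quad\text{and}\quad\partial H(\nabla v(s))=\{s\}\qquad\text{for almost every }s. \tag{3.6}
$$

*Step 3: rigidity.* Our sequence of discs consists of all the discs (3.3). For $y\in Y_k$ we have $H(y)=H_k(y)$, and $H\ge H_k$ everywhere. So $\partial H_k(y)\subset\partial H(y)$, and $v$ is affine on this disc. This proves one direction of (iii).

Conversely, let $w$ be convex and affine on all the discs. Let $S$ be the set of points at which (3.6) holds and $w$ is differentiable. It has full measure. The continuous map $\nabla v$ is injective on $S$, and its range contains $U$, so $Z=\nabla v(S)$ is dense in $U$. Define $F$ on $Z$ by $F(\nabla v(s))=\nabla w(s)$.

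Take distinct $s,s'\in S$ whose images $y,y'$ satisfy $[y,y']\subset U$. Along a subsequence, $(a_k,a_k')\to(y,y')$, and the segments $[a_k,a_k']$ lie in a fixed compact set $Q\subset U$. The centres of the corresponding discs lie in $\partial H(Q)$. This is a compact subset of $\Omega$, so the subgradients of $w$ on it are bounded by some $M$ [12, Theorem 24.7].

Let $\xi^k$ and $\zeta^k$ be subgradients of $w$ at the first and last centres of stage $k$. Lemma 2.2 and (3.4) give

$$
|\Pi_k(\zeta^k-\xi^k)|\le M/k .
$$

These two centres belong to $\partial H(a_k)$ and $\partial H(a_k')$, so by (3.6) they converge to $s$ and $s'$. Hence $\xi^k\to F(y)$ and $\zeta^k\to F(y')$. We conclude that $F(y')-F(y)$ is a multiple of $y'-y$.

Lemma 2.3 now gives $\nabla w=\theta\nabla v+c$ on $S$, so $w-\theta v$ is affine. Since $w$ is convex, (ii) forces $\theta\ge0$. □

**Corollary 3.3.** *There is a dense set of functions $v\in X_+$ with the following properties. The Hessian of $v$ is bounded and positive definite almost everywhere, the ray $\mathbb R_+v$ is an exposed face of $X_+$, and some continuous linear map $A:X\to\mathbb R^2$ satisfies*

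$$
\{w\in X_+\mid Aw=Av\}=\{v\}.
$$

**Proof.** Apply Theorem 3.2, with Lebesgue measure, to a function $u$ from (2.1). By (i) and (ii), $\nabla^2v$ is bounded and $\|v-u\|=O(\varepsilon^{1/p})$. By (iii) and Proposition 2.1, some $\psi\in X^*$ exposes $\mathbb R_+v$. Take $Aw=(\psi(w),\int_\Omega\Delta w)$. □

In one variable, by contrast, a function with $v''>0$ almost everywhere lies in no proper closed face [10, Sections 2 and 4].

The regularity in Corollary 3.3 is sharp in two respects. If a convex function $v$ is strongly convex on some ball, then $v\pm\varphi$ is convex for every sufficiently small bump function $\varphi$ on that ball, so $\mathbb R_+v$ is not a face. Hence our functions are not $C^2$ on any open set, and density fails for $p=\infty$.

Lewis gives an example in $l_3$ of an extreme point lying in the quasi relative interior. The corresponding behaviour is typical in our cone.

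**Corollary 3.4.** *For all $u$ in a dense $G_\delta$ subset of $X_+$, we have $\mathrm{CF}(X_+,\{u\})=\mathbb R_+u$, while the largest convex subset of $X_+$ with $u$ in its quasi relative interior is $X_+$ itself.*

**Proof.** Let $\|\cdot\|_0$ be the norm of $L_1(\Omega)$ modulo affine functions. Let $R_k$ consist of those $u\in X_+$ for which some $w$ in the order interval $[0,u]$ satisfies $\|w-\theta u\|_0\ge1/k$ for all $\theta\in[0,1]$.

Each $R_k$ is closed. Indeed, if $u_j\to u$ with witnesses $w_j$, then $\|w_j\|\le\|u_j\|$. By Rellich's theorem a subsequence converges in $\|\cdot\|_0$ to some $w$. We have $0\preceq\nabla^2w\preceq\nabla^2u$ as distributions, so $w$ is a witness for $u$. The complement of $\bigcup_kR_k$ consists of those $u$ for which $\mathbb R_+u$ is a face, and it is dense by Corollary 3.3.

Next let $O_k$ consist of those $u\in X_+$ with $\operatorname{dist}(tu-q,X_+)<1/k$ for some $t>0$. This set is relatively open. It is dense because it contains $X_++\delta q$ for every $\delta>0$.

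Suppose $u\in\bigcap_kO_k$ and $\psi$ is normal to $X_+$ at $u$. Then $\psi\le0$ on $X_+$ and $\psi(u)=0$, so $0\le-\psi(q)\le\|\psi\|/k$ for all $k$. For $\varphi\in C^\infty(\mathbb R^d)$ and large $t$ we have $tq\pm\varphi\in X_+$, whence $\psi(\varphi)=0$. Thus $\psi=0$ and $u\in\operatorname{qri}X_+$. Baire's theorem completes the proof. □

In particular, the exposed rays form a meagre subset of $X_+$.

## 4. Examples in entropy estimation

Let $\phi$ be continuous, convex and bounded below on $[0,\infty)$, with $\phi(0)=0$. We consider the objective

$$
f(u)=\begin{cases}\displaystyle\int_\Omega\phi(\Delta u)&\text{if }u\in X_+,\\[4pt]+\infty&\text{otherwise.}\end{cases} \tag{4.1}
$$

It is convex, and closed by Fatou's lemma. Its domain contains $0$ and is dense in $X_+$ by (2.1). The domain is also saturated, since $u\le w\le u'$ implies $\phi(\Delta w)\le\max\{\phi(\Delta u),\phi(\Delta u')\}$. Thus $f$ satisfies every hypothesis that [10, Theorem 3.9] places on the objective, and in one variable that theorem would apply.

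**Theorem 4.1.** *Let $\phi(t)=e^t-1$. For each bounded open convex $\Omega\subset\mathbb R^d$ with $d\ge2$, and each $1\le p<\infty$, there is a problem* (P) *with objective* (4.1) *and two constraints that has an optimal solution, but for which $(\mathrm B_E)$ fails for every $\lambda$ and every face $E$ of $X_+$ containing $D$.*

**Proof.** Let $m(t)$ be the fraction of the volume of $\Omega$ lying in $\{s_1<t\}$. Put $u(s)=q(s)+g(s_1)$, where

$$
g''=\log\frac{2}{m\log^2(e/m)}>0 .
$$

Since $m(s_1)$ is uniformly distributed on $(0,1)$, we have $\int e^{\Delta u}<\infty$ and $\int e^{\Delta u}\Delta u=\infty$.

Apply Theorem 3.2 with $\varepsilon=1$ and $d\mu=e^{\Delta u}\Delta u\,ds$. By (ii), $\int e^{\Delta v}<\infty$, so $v\in X_+$ and $f(v)<\infty$. By (i), $\int e^{\Delta v}\Delta v=\infty$.

Choose $A$ as in the proof of Corollary 3.3, and $b=Av$. Then $D=\{v\}$, so $v$ is optimal. Every face containing $v$ contains $tv$ for $0\le t\le1$. By monotone convergence,

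$$
\lim_{t\uparrow1}\frac{f(tv)-f(v)}{1-t}=-\int_\Omega e^{\Delta v}\Delta v=-\infty .
$$

Adding a linear function to $f$ does not change this limit, so $(\mathrm B_E)$ fails. □

That example depends on $\operatorname{dom}f$ not being a cone. For the Boltzmann–Shannon entropy $\phi(t)=t\log t-t$ the domain is a cone, and we need a different mechanism. We shall arrange for a limit of feasible functions to split into two convex summands. One has finite entropy, and the objective has slope $-\infty$ in its direction. The other has its Hessian concentrated in a very thin cusp.

From now on we use this $\phi$, with $p=1$ and $\Omega=(0,\frac12)\times(-1,1)$. The coordinates are $(x,y)$. Let

$$
\omega(x)=\exp(-e^{1/x}),\qquad\omega(0)=0,\qquad\varepsilon_j=100^{-j},\qquad\delta_j=\omega(\varepsilon_j/2)\quad(j\ge1).
$$

On $[0,\frac12]$ the function $\omega$ is increasing, convex and Lipschitz, with $\omega(x)\le x/100$. Define open convex subsets of $\Omega$ by

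$$
\begin{gathered}
\Omega_+=\{y>2x\},\qquad\Omega_-=\{x+y<-3\omega(x)\},\\
M_j=\{\varepsilon_j/4<x<\varepsilon_j/2,\ \ 3\delta_j-x<y<x/4\}.
\end{gathered}
$$

Our two constraints, both continuous on $X$, are

$$
\int_{\Omega_+\cup\bigcup_jM_j}\Delta u+\int_{\Omega_-}u_{xx}=0,\qquad
\frac1{|\Omega_+|}\int_{\Omega_+}u_x-\frac1{|\Omega_-|}\int_{\Omega_-}u_x=0. \tag{4.2}
$$

For $h\ge0$ put $P(t,h)=\frac12\int_{-1}^1(t+hr)_+\,dr$. This function is jointly convex and nondecreasing in $h$. It equals $t_+$ when $|t|\ge h$, and $(t+h)^2/(4h)$ otherwise. Hence

$$
z_1=P(y-x,\,x/2),\qquad z_2=P(-y-x,\,\omega(x))
$$

are convex and Lipschitz on $\Omega$, with locally Lipschitz gradients. The divergence theorem shows that their Laplacians are integrable, so both belong to $X_+$.

The Laplacian of $z_1$ vanishes outside the wedge $W=\{x/2\le y\le3x/2\}$. Inside $W$ it lies between $1/x$ and a constant multiple of $1/x$. In particular $z_1\in\operatorname{dom}f$.

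**Lemma 4.2.** *The function $z=z_1+z_2$ lies in the closure of $D$.*

**Proof.** For $x\ge0$ we have $z+x\ge|y|$, with equality at $x=0$. The convex function $z+x$ is therefore nondecreasing in $x$. So setting $z=|y|-x$ for $x\le0$ extends $z$ to a convex Lipschitz function on $\{x<\frac12\}$. This extension satisfies

(a) $z=y-x$ where $y>\max\{0,2x\}$;

(b) $z=0$ where $x>0$ and $\omega(x)-x<y<x/2$;

(c) $z_x=-1$ where $x<0$, and also where $x\ge0$ and $x+y<-\omega(x)$.

Let $u_k$ be a mollification of $z(x-\varepsilon_k,y+\varepsilon_k)$ at radius $\delta_k$. It is convex and smooth on $\operatorname{cl}\Omega$, so $f(u_k)<\infty$. Its value at $(x,y)$ is an average of $z$ over points $(x',y')$ within $\delta_k$ of $(x-\varepsilon_k,y+\varepsilon_k)$. In particular $x'<x$. We check (4.2) region by region.

If $(x,y)\in\Omega_+$, then (a) applies to all these points. So $u_k$ is affine on $\Omega_+$, with $(u_k)_x=-1$.

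If $(x,y)\in\Omega_-$ and $x'\ge0$, then $x>\varepsilon_k/2$. Hence $\delta_k\le\omega(x)$, and

$$
x'+y'<-3\omega(x)+2\delta_k\le-\omega(x').
$$

By (c), $(u_k)_x=-1$ on $\Omega_-$.

If $(x,y)\in M_j$ and $k\le j$, then $x'<0<y'$, and (a) applies. If $k>j$, then $0<x'<\varepsilon_j/2$ and

$$
x'+y'>3\delta_j-2\delta_k\ge\omega(x'),\qquad y'<x/4+2\varepsilon_k<x/2-\varepsilon_k<x'/2,
$$

so (b) applies. In either case $u_k$ is affine on $M_j$. Thus $u_k\in D$.

Now fix $0<h<\frac13$. On $\{x>h\}$ we have $\nabla^2u_k\to\nabla^2z$ in $L_1$, because $\nabla^2z$ is bounded on $\{x>h/2\}$. For large $k$, the Hessian of $u_k$ vanishes where $0<x<h$ and $|y|>3h$. The divergence theorem on the remaining rectangle gives

$$
\int_{\Omega\cap\{x<h\}}|\nabla^2u_k|\le\int_{(0,h)\times(-3h,3h)}\Delta u_k\le14h\operatorname{Lip}(z).
$$

Letting $h\downarrow0$ shows that $u_k\to z$ in $X$. □

**Lemma 4.3.** *For every $u\in D$,*

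$$
\lim_{t\downarrow0}\frac{f(u+tz_1)-f(u)}t=-\infty .
$$

**Proof.** By the first constraint, $u$ equals an affine function $\ell_+$ on $\Omega_+$, and an affine function $\ell_j$ on each $M_j$. Also $u_{xx}=0$ on $\Omega_-$. Since the Hessian is semidefinite, $u_{xy}=0$ there too, so $u_x$ is constant on $\Omega_-$. By the second constraint this constant is $(\ell_+)_x$. Put $\gamma_j=(\ell_j)_x-(\ell_+)_x$.

We first show that $\gamma_j$ is very small. Each horizontal section of the parallelogram

$$
V_j=\{-2\varepsilon_j/5<y<-\varepsilon_j/3,\ \ |x+y|<4\delta_j\}
$$

starts in $\Omega_-$ and ends in $M_j$. Hence

$$
0\le\gamma_j\varepsilon_j/15=\int_{V_j}u_{xx}\le\int_{V_j}\Delta u .
$$

Integrate the Fenchel inequality $a\,\Delta u\le\phi(\Delta u)+e^a$ over $V_j$, with $a=\log(1/\delta_j)=e^{2/\varepsilon_j}$. Since $|V_j|\le\delta_j$, $\phi\ge-1$ and $|\Omega|=1$, we obtain

$$
\gamma_j\le15\,(f(u)+2)\,\varepsilon_j^{-1}e^{-2/\varepsilon_j}. \tag{4.3}
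$$

Next we transfer this bound to the wedge $W$. By convexity of $u$, the affine function $\ell=\ell_+-\ell_j$ is nonnegative on $\Omega_+$ and nonpositive on $M_j$. Write its gradient as $(-\gamma_j,c)$. Comparing $(0,0)\in\operatorname{cl}\Omega_+$ with $(\varepsilon_j/2,\varepsilon_j/8)\in\operatorname{cl}M_j$ gives $c\le4\gamma_j$.

For $\varepsilon_j/4<x<\varepsilon_j/2$, the nonnegative convex function $u-\ell_j$ vanishes at $(x,0)$. At $(x,2x)$ it equals $\ell(x,0)+2xc\le4\gamma_j\varepsilon_j$. Therefore

$$
0\le u-\ell_j\le4\gamma_j\varepsilon_j\quad\text{on }\{\varepsilon_j/4<x<\varepsilon_j/2,\ 0<y<2x\}. \tag{4.4}
$$

Let $B_j$ be the ball with centre $(3\varepsilon_j/8,3\varepsilon_j/8)$ and radius $\varepsilon_j/20$. These balls are disjoint and lie in $W$, and the concentric ball of twice the radius lies in the region (4.4). Integrating by parts against a rescaled cutoff function gives $\int_{B_j}\Delta u\le C\gamma_j\varepsilon_j$, with $C$ an absolute constant.

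By (4.3), the mean of $\Delta u$ over $B_j$ is at most $e^{-1/\varepsilon_j}$ for large $j$. By Jensen's inequality, the mean of $\log\Delta u$ is then at most $-1/\varepsilon_j$. Since $\Delta z_1\ge1/\varepsilon_j$ on $B_j$, the negative part of the logarithm satisfies

$$
\int_{B_j}\Delta z_1\,(\log\Delta u)_-\ge|B_j|/\varepsilon_j^2=\pi/400\qquad\text{for all large }j. \tag{4.5}
$$

As $t\downarrow0$, the quotients $(\phi(\Delta u+t\Delta z_1)-\phi(\Delta u))/t$ decrease to $\Delta z_1\log\Delta u$, interpreted as $0$ where $\Delta z_1=0$. The quotient for $t=1$ is integrable, because $u+z_1\in\operatorname{dom}f$. The result follows from (4.5) by monotone convergence. □

**Theorem 4.4.** *Let $p=1$, $\Omega=(0,\frac12)\times(-1,1)$ and $\phi(t)=t\log t-t$. The problem of minimizing* (4.1) *subject to* (4.2) *has an optimal solution. If $E$ is any closed face of $X_+$ containing $D$, then $(\mathrm B_E)$ fails at every feasible point and for every $\lambda\in\mathbb R^2$. In particular, $(\mathrm{CQ}_E)$ fails for $E=\mathrm{CF}(X_+,D)$.*

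**Proof.** The zero function is feasible. Since $\phi$ is superlinear and $|\nabla^2u|\le\Delta u$ on $X_+$, the Hessians in each level set of $f$ are uniformly integrable. The space $X$ is isometric to a closed subspace of an $L_1$ space of matrix-valued functions, so the Dunford–Pettis theorem shows that these closed convex level sets are weakly compact. Hence the infimum is attained.

By Lemma 4.2, $z_1+z_2\in E$, and therefore $z_1\in E$. For $u\in D$ and $t>0$ it follows that $u+tz_1\in E$. By Lemma 4.3, whatever $\lambda$ is, the Lagrangian is smaller at $u+tz_1$ than at $u$ when $t$ is small. The last assertion follows from [10, Theorem 3.4], which states that $(\mathrm{CQ}_E)$ yields a multiplier at each optimal solution. □

Neither example can be achieved with a single equation. To see this, suppose that $n=1$, $D\ne\emptyset$ and $\operatorname{dom}f$ is dense in $X_+$, and let $E=\mathrm{CF}(X_+,D)$. If $b\in\operatorname{ri}A\operatorname{dom}f$, then each point of $\operatorname{dom}f$ appears with positive weight in some feasible convex combination, so $\operatorname{dom}f\subset E$. Otherwise $AX_+$ is a half-line and $b=0$, so $E\subset\ker A$. In both cases $(\mathrm{CQ}_E)$ holds.
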